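\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\an}[1]{\|#1\|_{\mathrm{an}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ocal}{\mathcal{O}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\title{Parallel High-Order Oracle Complexity\\of Analytic and Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a strongly convex function on $\reals^d$ can be minimized to high accuracy, when each round consists of $b$ parallel calls to an exact oracle for the value and the first $k$ derivatives. For well-conditioned analytic functions with a nearby minimizer, the answer is governed by an invariant from algebraic geometry: the least degree $\alpha$ of a hypersurface with multiplicity $k+1$ at $b$ general points. We prove that any randomized algorithm needs $\log_{\alpha+1}\log(1/\epsilon)-\Ocal(\log 2d)$ rounds to reach accuracy $\epsilon$, while $\log_{\alpha-1}\log(1/\epsilon)+9$ rounds suffice if $\alpha\geq3$ (as is the case whenever $k\geq2$). The optimal order of convergence is thus within one of $\alpha$, for all $d,k,b$. In particular, as $k\to\infty$, multiplying the order by an integer $s$ takes exactly $s^d$ calls per round. In high dimension we prove a sharper bound: for fixed $k\geq2$, non-integer $\theta>0$ and $b=\lceil d^\theta\rceil$, the optimal order tends to $k+\lfloor\theta\rfloor$ as $d\to\infty$.
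\end{abstract}

\section{Introduction}

How many sequential steps does it take to minimize a function to very high accuracy? In the oracle model of \citet{NY83}, an algorithm learns about the function only through its value and derivatives at points of its choice, and is charged for these evaluations alone. When several points can be evaluated at once, the natural cost is the number of rounds.

Suppose the function is $\lambda$-strongly convex, its $k$-th derivative is $\mu_k$-Lipschitz, and its minimizer is within distance $D$ of the starting point. Building on \citet{ASS19}, \citet{KS20} showed that a deterministic method which observes $k\geq2$ derivatives needs on the order of
\[
\left(\frac{\mu_kD^{k-1}}{\lambda}\right)^{\frac{2}{3k+1}}+\log_k\log\left(\frac1\epsilon\right)
\]
queries, and gave a nearly matching algorithm. The counterpart of the first term for convex functions is by now well understood. It is attained with no logarithmic loss \citep{KG22,CHJJS22}, and in high dimension neither randomization nor polynomially many parallel queries improve its exponent \citep{GKNS21,Dorn26}. The second term corresponds to the order-$k$ convergence of tensor methods near the optimum \citep{DN22}. Its proof uses a dimension at least as large as the number of queries, and the low-dimensional bound of \citet{KS20} does not grow as $\epsilon\to0$. In a fixed dimension there is indeed room for improvement. If the function has more than $k$ derivatives, some of them can be inferred by interpolating between simultaneous queries, or between present and past ones.

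In this note we determine how much room there is. We consider well-conditioned analytic functions with a nearby minimizer, so that the first term plays no role, and allow $b$ queries per round. Let $\alpha$ be the least degree of a nonzero polynomial which vanishes, together with its first $k$ derivatives, at $b$ general points of $\reals^d$. We prove that the optimal number of rounds $T^*(\epsilon)$ satisfies
\[
\log_{\alpha+1}\left(\frac{\log(1/\epsilon)}{Cd}\right)-2~\leq~T^*(\epsilon)~\leq~\log_{\alpha-1}\log\left(\frac1\epsilon\right)+9~,
\]
where $C$ is an absolute constant, $\epsilon\leq1/e$, and the upper bound requires $\alpha\geq3$. The upper bound is elementary, since one round can simulate an oracle of order $\alpha-1$. Our main contribution is the lower bound. It shows that no placement of the queries, no amount of memory and no use of randomness adds more than two to this order of convergence.

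This turns questions about parallel speedups into classical questions about interpolation. For example, let $k\to\infty$. In the plane, $b=2,\dots,9$ processors multiply the order of convergence by exactly
\[
1,\quad\tfrac32,\quad2,\quad2,\quad\tfrac{12}5,\quad\tfrac{21}8,\quad\tfrac{48}{17},\quad3~,
\]
so the second and the fifth processor contribute nothing to this factor. For a non-square $b\geq10$, the factor is $\sqrt b$ if and only if the conjecture of \citet{Nagata59} on plane curves holds for $b$ points.

The closest earlier results concern deterministic root finding in one variable. \citet{BWW73} found the best order of sequential methods with unlimited memory, and \citet{Miranker69} and \citet{Winograd72} showed that the best order of parallel methods grows linearly with $b$. We borrow from this line of work the idea of perturbing the function by a product of polynomials, each vanishing at some of the past queries. In several variables, \citet{Woz75} developed a general theory of maximal order for stationary iterations. We are not aware of an earlier bound for unrestricted parallel methods which is tight up to an additive constant in every dimension, or of the connection with Nagata's problem.

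An uncertainty of two in the order matters most when $\alpha$ is small, which is the case if $d$ is large and $b$ is polynomial in $d$. We treat this regime separately. For fixed $k\geq2$ and $j\geq0$, and $d^{j}\ll b\ll d^{j+1}$, we show that the optimal order is
\[
k+j+\exp\left(-\Theta(d^{j+1}/b)\right)~.
\]
Finite differences give order $k+j$, so they can be beaten, but only by an exponentially small amount.

\section{Main results}

Fix integers $d\geq1$, $k\geq0$ and $b\geq1$. In each round the algorithm picks $b$ points of $\reals^d$, and receives the exact values of $f,\nabla f,\dots,\nabla^kf$ at each of them. After $T\geq0$ rounds it announces an estimate $x^T$ of the minimizer $x^*$. Queries and estimates are arbitrary Borel functions of a random seed and of all earlier answers. Tensors are measured in the operator norm, which for a symmetric tensor $S$ equals $\max_{\norm u=1}|S[u,\dots,u]|$. We work with the following class.

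\begin{assumption}\label{ass:class}
The function $f:\reals^d\to\reals$ is infinitely differentiable, and:
\begin{enumerate}
\item (Well conditioned) $\frac12I\preceq\nabla^2f(x)\preceq\frac32I$ for all $x$.
\item (Analytic) $\norm{\nabla^jf(x)}\leq j!$ for all $x$ and all $j\geq3$.
\item (Nearby minimizer) $\norm{x^*}\leq1$.
\end{enumerate}
\end{assumption}

These requirements are restrictive, which only strengthens a lower bound. For $k\geq2$, the rescaled function $2\lambda D^2f(\cdot/D)$ lies in the class of \citet{KS20} whenever $\mu_kD^{k-1}/\lambda\geq2(k+1)!$.

Call a polynomial \emph{flat} at a point if its derivatives of orders $0,\dots,k$ vanish there, and define
\[
\alpha=\alpha(d,k,b):=\min\left\{m~:~\begin{array}{l}\text{for any $b$ points of $\reals^d$, some nonzero polynomial}\\ \text{of degree at most $m$ is flat at all of them}\end{array}\right\}~.
\]
Clearly $k+1\leq\alpha\leq b(k+1)$. Flatness at $b$ points is a system of $b\binom{d+k}{d}$ linear equations whose coefficients are polynomials in the points. Its rank is largest at general points, real or complex alike, so this agrees with the description in the introduction.

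\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ for which the following holds. For any $d,k,b$ and any possibly randomized algorithm, there is a function $f:\reals^d\to\reals$ such that:
\begin{itemize}
\item $f$ satisfies Assumption \ref{ass:class} and extends to an entire function.
\item With probability at least $3/4$, simultaneously for all $T\geq0$,
\[
f(x^T)-f(x^*)>\exp\left(-Cd(\alpha+1)^{T+2}\right)~.
\]
\end{itemize}
Hence, reaching accuracy $\epsilon<1$ with probability $1/2$ takes at least $\log_{\alpha+1}\big(\frac{\log(1/\epsilon)}{Cd}\big)-2$ rounds.
\end{theorem}

\begin{theorem}\label{thm:upper}
If $\alpha\geq3$ and $\epsilon\leq1/e$, then some deterministic algorithm reaches accuracy $\epsilon$, on every function satisfying Assumption \ref{ass:class}, within $\log_{\alpha-1}\log(1/\epsilon)+9$ rounds.
\end{theorem}

Let $T^*(\epsilon)$ be the least number of rounds in which some algorithm reaches accuracy $\epsilon$ with probability at least $1/2$, on every function satisfying Assumption \ref{ass:class}. The \emph{optimal order of convergence} is
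\[
\rho=\rho(d,k,b):=\limsup_{\epsilon\to0}\,\big(\log(1/\epsilon)\big)^{1/T^*(\epsilon)}~.
\]
All our bounds on $\rho$ hold for the lower limit as well. Together with known facts about $\alpha$, the two theorems give the following.

\begin{corollary}\label{cor:order}
For all $d,k,b$ we have $|\rho-\alpha|\leq1$. Moreover:
\begin{enumerate}
\item The limit $\widehat\alpha(d,b):=\lim_{k\to\infty}\rho(d,k,b)/k$ exists. It equals $1$ if $b\leq d$. For a positive integer $s$, it is at least $s$ if and only if $b\geq s^d$.
\item The values of $\widehat\alpha(2,b)$ for $b=2,\dots,9$ are those listed in the introduction. For a non-square $b\geq10$, the equality $\widehat\alpha(2,b)=\sqrt b$ is equivalent to Nagata's conjecture for $b$ points.
\item For fixed $d,k$ and $b\to\infty$, we have $\rho=\big(b\,(k+1)(k+2)\cdots(k+d)\big)^{1/d}+\Ocal(1)$.
\end{enumerate}
\end{corollary}

\begin{remark}
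Extra smoothness is necessary for any gain. Let $p\geq\max\{k,2\}$, and let $\rho_p$ be the optimal order when part 2 of Assumption \ref{ass:class} is required only for $j\leq p+1$. Then
\[
\min\{p,\alpha-1\}~\leq~\rho_p~\leq~\min\{p,\alpha+1\}~.
\]
For $p=k$, the smoothness assumed by \citet{KS20}, the order is therefore exactly $k$, for all $d$ and $b$.
\end{remark}

Our last theorem covers the high-dimensional regime.

\begin{theorem}\label{thm:highdim}
For every integer $q\geq2$ there are $c_q,C_q>0$ with the following property. Let $k\leq q$, and suppose that $X:=d^{q+1-k}/b$ is at least $1/c_q$. Then:
\begin{itemize}
\item $\rho\leq q+\exp(-c_qX)$.
\item If in addition $b\geq2\binom{d+q-k}{d}$, then $\rho\geq q+\exp(-C_qX)$.
\end{itemize}
\end{theorem}

For instance, cubic convergence requires $\Omega(d^2)$ gradients or $\Omega(d)$ Hessians per round. A sequential method with an oracle of order $k\geq2$ has order at most $k+e^{-c_kd}$ once $d$ is large. We do not determine the exact value of $\rho$ inside $[\alpha-1,\alpha+1]$.

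The idea of Theorem \ref{thm:lower} is as follows. Let $P_t$ be a polynomial of degree at most $\alpha$ which is flat at the queries of round $t$, and let $\Pi_t=P_1\cdots P_t$. Adding to $f$ the product of $\Pi_t$ with an affine function changes no answer, and can move the minimizer by about $r_t=|\Pi_t(x^*)|$ in any direction. On a ball of radius $r_t$, the next polynomial $P_{t+1}$ is typically of size at least $r_t^\alpha$. Hence $r_{t+1}\gtrsim r_t^{\alpha+1}$.

Against a randomized algorithm, $f$ cannot be built from the queries. We therefore draw it from one Gaussian distribution, which contains all of these perturbations at once. The main difficulty is that the minimizer depends on $f$ nonlinearly, and its conditional distribution can be highly anisotropic. We show that it nevertheless avoids the sets on which a polynomial is small. For Theorem \ref{thm:highdim} we cannot afford the extra affine factor, so we keep the minimizer uncertain in only half of the directions. A count of leading monomials shows that this can be sustained from round to round.

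Sections \ref{sec:lower} and \ref{sec:upper} prove Theorems \ref{thm:lower} and \ref{thm:upper}. Theorem \ref{thm:highdim} uses the tools of both and is proved in Appendix \ref{app:highdim}. The corollary and the remark are verified in Appendix \ref{app:rest}.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Subsection \ref{sub:random} defines the random function and describes its distribution given the oracle's answers. Subsection \ref{sub:thin} contains the anti-concentration bound for its minimizer. We apply this bound to one round in Subsection \ref{sub:round}, and iterate in Subsection \ref{sub:iterate}. Until the final paragraph the seed is fixed, so the algorithm is deterministic.

We use two classical inequalities for a real polynomial $Q$ of degree at most $m\geq1$. By \citet{Kellogg28},
\begin{equation}\label{eq:kellogg}
\sup_{\norm y\leq1}\norm{\nabla Q(y)}\leq m^2\sup_{\norm y\leq1}|Q(y)|~.
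\end{equation}
By \citet{BG73}, if $K\subset\reals^n$ is a convex body, $Q\neq0$ and $\tau>0$, then
\begin{equation}\label{eq:remez}
\vol\left\{u\in K:|Q(u)|\leq\tau\sup\nolimits_K|Q|\right\}\leq4n\,\tau^{1/m}\vol(K)~.
\end{equation}

\subsection{The random function}\label{sub:random}

Let $\omega(x)=e^{-\norm x^2/2}$ and $w_m=10^4(2d(m+1))^m$. With independent standard Gaussians $\xi_a$, indexed by multi-indices, set
\[
f(x)=\frac12\norm x^2+\omega(x)\sum_a\xi_a\frac{x^a}{w_{|a|}}~.
\]
We equip the polynomials with the inner product in which the monomials $x^a/w_{|a|}$ are orthonormal, and denote its norm by $\norm\cdot_w$. We write $\norm P_1$ for the sum of the absolute values of the coefficients of $P$; this norm is submultiplicative. Put $P_{x,r}(y)=P(x+ry)$. If $\deg P\leq m$, $\norm x\leq1$ and $0<r\leq1$, then
\begin{equation}\label{eq:norms}
\norm P_w\leq w_m\norm P_1\qquad\text{and}\qquad\norm P_1\leq(2/r)^m\norm{P_{x,r}}_1~,
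\end{equation}
where the second inequality follows by expanding $P(z)=P_{x,r}((z-x)/r)$.

For a smooth function $g$, let $\an g=\sup_{j\geq0}\sup_x\norm{\nabla^jg(x)}/j!$. Call $g$ \emph{regular} if $\an{g-\frac12\norm\cdot^2}\leq0.02$. A regular function has $\norm{\nabla^2g-I}\leq0.04$ and $\norm{\nabla^3g}\leq0.12$ everywhere, and its minimizer has norm at most $0.02$. It satisfies Assumption \ref{ass:class}. Let $\Gcal$ be the event that $\an{f-\frac12\norm\cdot^2}\leq0.01$.

\begin{lemma}\label{lem:good}
Every polynomial $P$ satisfies $\an{\omega P}\leq4\cdot10^{-4}\norm P_w$. The function $f$ is almost surely entire, and $\Pr(\Gcal)\geq0.96$.
\end{lemma}

\begin{proof}
Let $|a|=m$. At a complex point $x+iy$ with $\norm y\leq1$, the holomorphic extension of $\omega x^a$ has modulus at most $e^{1/2}(\norm x+1)^me^{-\norm x^2/2}$. This is at most $2(m+1)^m$, since $(s+1)^me^{-s^2/2}$ decreases for $s\geq m$. Cauchy's estimate along each real direction gives $\an{\omega x^a}\leq2(m+1)^m$. There are at most $d^m$ monomials of degree $m$, so
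\[
\sum_a\frac{\an{\omega x^a}}{w_{|a|}}\leq2\cdot10^{-4}\sum_{m\geq0}2^{-m}=4\cdot10^{-4}~.
\]
This gives the first claim, and Markov's inequality gives the bound on $\Pr(\Gcal)$. Finally, $\sum_a|\xi_a|R^{|a|}/w_{|a|}$ has finite expectation for every $R$, so the series almost surely defines an entire function.
\end{proof}

The \emph{transcript} of the first $t$ rounds consists of their queries and answers. It also determines $x^t$ and the queries of round $t+1$. Call a polynomial \emph{invisible} after round $t$ if it is flat at all the queries of rounds $1,\dots,t$.

\begin{lemma}\label{lem:posterior}
Let $W$ be a finite-dimensional space of polynomials which are invisible after round $t$, chosen as a measurable function of the transcript of the first $t$ rounds. Conditioned on this transcript, $f=f_0+\omega\zeta$, where $\zeta$ is a standard Gaussian vector in $(W,\norm\cdot_w)$, independent of $f_0$.
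\end{lemma}

\begin{proof}
Up to a known constant, each scalar returned by the oracle is $\langle v,\xi\rangle$, for a square-summable sequence $v$ determined by the earlier answers. Condition on these scalars one at a time. By induction, $\xi$ remains Gaussian, with mean in the span of the sequences $v$ used so far, and with covariance equal to the projection onto their orthogonal complement (this is standard, cf.\ \citealp{TWW88}). If $P$ is flat at a query, then the first $k$ derivatives and the value of $\omega P$ vanish there. Thus $W$, identified with a space of coefficient sequences, lies in that complement. The projection $\zeta$ of $\xi$ onto $W$ is therefore standard Gaussian and independent of $\xi-\zeta$.
\end{proof}

\subsection{The minimizer avoids thin sets}\label{sub:thin}

Fix integers $1\leq\ell\leq d$ and $m\geq1$, and reals $\kappa>0$ and $0<r\leq\eta\leq1$. For a finite-dimensional space $W$ of polynomials and $x\in\reals^d$, define
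\[
A_x:W\to\reals^d,\quad A_xu=\nabla(\omega u)(x)~,\qquad K_x=\left\{u\in W:\norm u_w\leq\eta,~\norm{A_xu}\leq r/2\right\}~.
\]
Let $\sigma_\ell(A_x)$ be the $\ell$-th largest singular value of $A_x$. The symmetric convex body $K_x$ consists of perturbations which move a minimizer located at $x$ by at most $r$. Its shape may be very elongated, but it varies slowly with $x$.

\begin{lemma}\label{lem:perturb}
\begin{enumerate}
\item If $\norm{x-y}\leq r$, then $K_x\subseteq2K_y$ and $\sigma_\ell(A_y)\geq\sigma_\ell(A_x)-r/2$.
\item Suppose $g$ and $g+\omega u$ are regular, with minimizers $x$ and $x+h$, and $u\in K_x$. Then $\norm h\leq r$ and $\norm{h+\nabla^2g(x)^{-1}A_xu}\leq\eta r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{lem:good} gives $\norm{A_x-A_y}\leq10^{-3}\norm{x-y}$, which implies the first part. For the second, the gradient of $g+\omega u$ at $x$ is $A_xu$, so strong convexity gives $\norm h\leq\norm{A_xu}/0.96\leq r$. Expanding the equation $\nabla g(x+h)+A_{x+h}u=0$ around $x$,
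\[
\norm{\nabla^2g(x)h+A_xu}\leq0.06r^2+10^{-3}\eta r\leq0.061\eta r~.
\]
It remains to multiply by $\nabla^2g(x)^{-1}$.
\end{proof}

Call a Borel set $Z\subseteq\reals^d$ \emph{thin}, with parameters $(\ell,m,\kappa,\eta,r)$, if the following holds. For every $x$ in the unit ball and every $\ell$-dimensional subspace $E\subseteq\reals^d$, there is a polynomial $Q$ with $\deg Q\leq m$ and $\norm Q_1\leq1$ such that
\[
\sup_{y\in E,~\norm y\leq1/4}|Q(y)|\geq\kappa~,\qquad\text{and}\qquad|Q(y)|\leq\eta~\text{ whenever }~\norm y\leq1,~x+ry\in Z~.
\]

\begin{proposition}\label{prop:thin}
Let $W$ be as in Lemma \ref{lem:posterior}, with $\dim W\leq n$. Let $Z$ be a thin set, determined measurably by the same transcript. Then
\[
\Pr\big(\Gcal,~~\sigma_\ell(A_{x^*})\geq r/\eta,~~x^*\in Z\big)~\leq~16n\,4^n(\eta/\kappa)^{1/m}~.
\]
\end{proposition}

\begin{proof}
Condition on the transcript and on $f_0$. As the bound increases with $n$, we may assume $\dim W=n$. Let $\varphi$ be the standard Gaussian density on $W$, and let $\Bcal\subseteq W$ be the set of $\zeta$ for which the event occurs. When $f_\zeta=f_0+\omega\zeta$ is regular, write $x(\zeta)$ for its minimizer and $K(\zeta)=K_{x(\zeta)}$.

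We first reduce to a local estimate by double counting. If $\norm u_w\leq1$, then $\varphi(\zeta'+u)+\varphi(\zeta'-u)\geq2e^{-1/2}\varphi(\zeta')$. For $\zeta'\in\Bcal$, averaging over $u\in\frac12K(\zeta')$ gives
\begin{equation}\label{eq:average}
\varphi(\zeta')\leq\frac{2^{n+1}}{\vol K(\zeta')}\int_{\zeta'+\frac12K(\zeta')}\varphi(\zeta)\,d\zeta~.
\end{equation}
Consider any $\zeta$ in this integral. By Lemma \ref{lem:good}, $f_\zeta$ is regular, and then $\norm{x(\zeta)-x(\zeta')}\leq r$ by the second part of Lemma \ref{lem:perturb}. The first part now yields
\[
\zeta'-\zeta\in K(\zeta)~,\qquad\vol K(\zeta')\geq2^{-n}\vol K(\zeta)~,\qquad\sigma_\ell(A_{x(\zeta)})\geq\frac r{2\eta}~.
\]
Integrating \eqref{eq:average} over $\zeta'\in\Bcal$ and exchanging the integrals,
\begin{equation}\label{eq:local}
\int_\Bcal\varphi~\leq~2\cdot4^n\,\sup_\zeta\frac{\vol\{u\in K(\zeta):\zeta+u\in\Bcal\}}{\vol K(\zeta)}~,
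\end{equation}
where the supremum is over those $\zeta$ for which $f_\zeta$ is regular and $\sigma_\ell(A_{x(\zeta)})\geq r/(2\eta)$.

Fix such a $\zeta$. Put $x=x(\zeta)$, $H=\nabla^2f_\zeta(x)$ and $\Lambda=-H^{-1}A_x/r$. By the bound on $\sigma_\ell$, the set $A_xK_x$ contains the ball of radius $r/2$ in some $\ell$-dimensional subspace $E_0$. Hence $\Lambda K_x$ contains the ball of radius $1/4$ in $E=H^{-1}E_0$. It is also contained in the unit ball. Let $Q$ be the polynomial which thinness provides for $x$ and $E$. Then $Q\circ\Lambda$ is a polynomial of degree at most $m$ on $W$, and $\sup_{K_x}|Q\circ\Lambda|\geq\kappa$.

Now suppose $u\in K_x$ and $\zeta+u\in\Bcal$. By Lemma \ref{lem:perturb}, $x(\zeta+u)=x+ry$ with $\norm y\leq1$ and $\norm{y-\Lambda u}\leq\eta$. This point is in $Z$, so $|Q(y)|\leq\eta$. Since $\norm Q_1\leq1$, the polynomial $Q$ is $m$-Lipschitz on the unit ball, and so $|Q(\Lambda u)|\leq2m\eta$. By \eqref{eq:remez}, the fraction in \eqref{eq:local} is at most $4n(2m\eta/\kappa)^{1/m}\leq8n(\eta/\kappa)^{1/m}$.
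\end{proof}

\subsection{A single round}\label{sub:round}

We next show that if an invisible polynomial is not too small at $x^*$, then the algorithm cannot name any polynomial of low degree which is extremely small there.

\begin{proposition}\label{prop:round}
Let $\Pi$ and $P$ be polynomials determined measurably by the transcript of the first $t$ rounds. Suppose $\Pi$ is invisible after round $t$, with $\deg\Pi<N$ and $\norm\Pi_1\leq1$. Suppose also that $\deg P\leq m$ and $\norm P_1=1$, where $m\geq1$. Then for all $\beta,\eta\in(0,1]$,
\[
\Pr\left(\Gcal,~~|\Pi(x^*)|\geq\beta,~~|P(x^*)|\leq\Big(\frac{\beta\eta^2}{8dw_N}\Big)^m\right)\leq2^{10+4d}m^2\eta^{1/m}~.
\]
\end{proposition}

\begin{proof}
Let $W$ consist of the products of $\Pi$ with affine functions, so $\dim W\leq d+1$. Set $r=\eta\beta/(4dw_N)$. Suppose $\norm x\leq1$ and $|\Pi(x)|\geq\beta$. For a unit vector $h$, the polynomial $u(y)=\Pi(y)\langle h,y-x\rangle$ satisfies $\norm u_w\leq2dw_N$ and $A_xu=\omega(x)\Pi(x)h$. Since $\omega(x)\geq1/2$,
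\begin{equation}\label{eq:sigma}
\sigma_d(A_x)\geq\frac{\beta}{4dw_N}=\frac r\eta~.
\end{equation}

We claim that $Z=\{z:|P(z)|\leq\eta(r/2)^m\}$ is thin, with $\ell=d$ and $\kappa=(8dm^2)^{-m}$. Given $x$, take $Q=P_{x,r}/\norm{P_{x,r}}_1$. By \eqref{eq:norms}, $|Q(y)|\leq\eta$ whenever $x+ry\in Z$. The polynomial $Q(\cdot/4)$ has at most $(2d)^m$ coefficients. By repeated use of \eqref{eq:kellogg}, each is at most $m^{2m}\sup_{\norm y\leq1/4}|Q(y)|$ in absolute value. Their absolute values sum to at least $4^{-m}$, so this supremum is at least $\kappa$, as claimed.

Since $(\beta\eta^2/(8dw_N))^m\leq\eta(r/2)^m$, Proposition \ref{prop:thin} bounds the probability by
\[
16(d+1)4^{d+1}\cdot8dm^2\eta^{1/m}\leq2^{10+4d}m^2\eta^{1/m}~.\qedhere
\]
\end{proof}

\subsection{Iterating and concluding}\label{sub:iterate}

For $t\geq1$, let $P_t$ be a polynomial of degree at most $\alpha$, with $\norm{P_t}_1=1$, which is flat at the queries of round $t$. It exists by the definition of $\alpha$, and can be chosen measurably by Gaussian elimination. Also let
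\[
P_t'(y)=\frac{y_1-x^{t-1}_1}{1+|x^{t-1}_1|}~.
\]
Both polynomials are determined by the first $t-1$ rounds. The product $\Pi_t=P_1\cdots P_t$, with $\Pi_0=1$, is invisible after round $t$ and has $\norm{\Pi_t}_1\leq1$. Define $\beta_0=1$ and
\[
\eta_t=\left(2^{t+14+4d}\alpha^2\right)^{-\alpha},\qquad c_t=\log\frac{8dw_{t\alpha}}{\eta_t^2}~,\qquad\beta_t=\beta_{t-1}\left(\beta_{t-1}e^{-c_t}\right)^\alpha~.
\]
For each $t$, apply Proposition \ref{prop:round} with $\Pi_{t-1}$, $\beta_{t-1}$, $\eta_t$ and $N=t\alpha$: once to $P_t$ with $m=\alpha$, and once to $P_t'$ with $m=1$. Each of the two exceptional events has probability at most $2^{-t-4}$. So with probability at least $0.96-1/8>3/4$, the event $\Gcal$ holds and no exceptional event occurs. In that case, induction gives for all $T\geq0$
\[
|\Pi_T(x^*)|\geq\beta_T\qquad\text{and}\qquad\norm{x^T-x^*}\geq|P'_{T+1}(x^*)|>\beta_Te^{-c_{T+1}}~.
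\]
The definitions imply $c_t\leq C'd\alpha^2t^2$ for an absolute constant $C'$. Unrolling the recursion for $\beta_t$,
\[
\log\frac1{\beta_T}+c_{T+1}\leq\sum_{t=1}^{T+1}c_t(\alpha+1)^{T+1-t}\leq C'd(\alpha+1)^{T+2}\sum_{t\geq1}t^22^{1-t}~.
\]
As $f(x^T)-f(x^*)\geq\frac14\norm{x^T-x^*}^2$, the inequality in the theorem follows.

We have shown that for every seed, with probability above $3/4$ over $f$, the function is entire and regular and the inequality holds for all $T$. The distribution of $f$ does not depend on the seed. By Fubini's theorem, some fixed entire and regular $f$ satisfies the inequality with probability at least $3/4$ over the seed.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

The algorithm spends each round on recovering a Taylor polynomial at the current point (Subsection \ref{sub:interp}), and then moves to an approximate stationary point of this polynomial (Subsection \ref{sub:steps}).

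\subsection{Recovering a Taylor polynomial}\label{sub:interp}

\begin{lemma}\label{lem:interp}
Let $\max\{k,2\}\leq m<\alpha(d,k,b)$, and suppose $\norm{\nabla^{m+1}f}\leq(m+1)!$ everywhere. For any $x$, there are $b$ non-adaptive queries which determine the coefficients of the degree-$m$ Taylor polynomial of $f$ at $x$, up to any prescribed positive error.
\end{lemma}

\begin{proof}
Since $m<\alpha$, there are points $u_1,\dots,u_b$ at which no nonzero polynomial of degree at most $m$ is flat. Let $J$ map a function to the list of its derivatives of orders $0,\dots,k$ at these points. On polynomials of degree at most $m$ this map is injective, so it has a linear left inverse.

Let $F(h)$ be the Taylor polynomial of $f(x+h)$, and let $0<s\leq1$. Querying the points $x+su_i$ reveals $J[f(x+s\,\cdot)]$. By Taylor's theorem, this differs from $J[F(s\,\cdot)]$ by $\Ocal(s^{m+1})$, with a constant independent of $f$ and $x$. The left inverse thus gives the coefficients of $F(s\,\cdot)$ up to $\Ocal(s^{m+1})$, and those of $F$ up to $\Ocal(s)$. Take $s$ small enough.
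\end{proof}

\subsection{The algorithm}\label{sub:steps}

We maintain a point $x$ and a known bound $r\geq\norm{x-x^*}$, starting from $x=0$ and $r=1$.

\begin{lemma}\label{lem:step}
Suppose a polynomial $G$ satisfies $\norm{\nabla G-\nabla f}\leq\Delta$ on the closed ball of radius $r$ around $x$. If $x^+$ minimizes $\norm{\nabla G}$ on this ball, then $\norm{x^+-x^*}\leq4\Delta$.
\end{lemma}

\begin{proof}
We have $\norm{\nabla G(x^+)}\leq\norm{\nabla G(x^*)}\leq\Delta$, so $\norm{\nabla f(x^+)}\leq2\Delta$. Now use $\frac12$-strong convexity.
\end{proof}

Let $m=\alpha-1\geq\max\{k,2\}$, and apply Lemma \ref{lem:interp} in each round. In the first eight rounds we compute the gradient up to error $r/10$ and take a gradient step with unit step size. An exact such step halves the distance to $x^*$ or better, so each round multiplies $r$ by $0.6$. Afterwards $16r<1/e$.

In later rounds, let $G$ be the approximate Taylor polynomial. The gradient of the exact one has error at most $(m+1)r^m$ on the ball, so we can ensure $\Delta=(m+2)r^m$. As $4(m+2)\leq16^{m-1}$, Lemma \ref{lem:step} provides a new point with a bound $r^+$ satisfying
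\begin{equation}\label{eq:step}
16r^+=(16r)^m~.
\end{equation}
After $t$ such rounds the suboptimality is at most $\frac34r^2\leq\exp(-m^t)$. Hence $8+\lceil\log_m\log(1/\epsilon)\rceil$ rounds suffice.\qed

\appendix

\section{Proof of Theorem \ref{thm:highdim}}\label{app:highdim}

We take $c_q<1$, which forces $d\geq2$. Set $\ell=\lceil d/2\rceil$, so that $1\leq d-\ell\leq\ell$. We have $(d-\ell)\binom{\ell+q}{q}\geq\frac d3\cdot\frac{(d/2)^q}{q!}$ and $\binom{d+k}d\leq2^qd^k$. So there is $c_q'>0$ such that $L=\lfloor c_q'X\rfloor$ satisfies
\begin{equation}\label{eq:codim}
N_0:=Lb\binom{d+k}d<\frac{d-\ell}{q+1}\binom{\ell+q}q~.
\end{equation}
If $c_q$ is small enough, then $L\geq1$ and
\[
\bar\rho:=q+\frac{q+1}{q^L-1}\leq q+\exp(-c_qX)~.
\]
The first two subsections prove that $\rho\leq\bar\rho$. There, constants may depend on $d$ and $q$, but not on the round number. The third subsection gives the algorithm.

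\subsection{Large spaces of polynomials}

Let $\mathcal P$ be the space of polynomials of degree at most $q+1$, with the Euclidean norm $\norm\cdot_2$ on coefficients. Call a subspace $V\subseteq\mathcal P$ \emph{large} if its codimension is at most $N_0$. For example, the members of $\mathcal P$ which are flat at the queries of $L$ rounds form a large subspace.

\begin{lemma}\label{lem:rank}
If $V$ is large and $E\subseteq\reals^d$ is an $\ell$-dimensional subspace, then $\{\nabla P(y):P\in V\}$ has dimension at least $\ell+1$ for some $y\in E$.
\end{lemma}

\begin{proof}
After a rotation, $E$ is spanned by the first $\ell$ coordinate vectors. Order the monomials lexicographically. Call a monomial of degree at most $q+1$ \emph{missing} if it is not the leading monomial of any member of $V$. The number of missing monomials is the codimension of $V$.

Consider the products $y_iy^a$, where $i\in[d]$ and $y^a$ is one of the $\binom{\ell+q}q$ monomials of degree at most $q$ in $y_1,\dots,y_\ell$. Any monomial arises from at most $q+1$ pairs $(i,a)$. By \eqref{eq:codim}, there is an $a$ for which fewer than $d-\ell$ of the products $y_iy^a$ are missing. So there are a set $I$ of $\ell+1$ indices and polynomials $P_i\in V$, $i\in I$, with leading terms $y_iy^a$.

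The operator $y_j\partial_j$ multiplies each monomial by its exponent in $y_j$. Since the order is compatible with multiplication, the coefficient of $\prod_{i\in I}(y_iy^a)$ in $\det(y_j\partial_jP_i)_{i,j\in I}$ comes only from the leading terms. It equals
\[
\det(\delta_{ij}+a_j)_{i,j\in I}=1+\sum_{j\in I}a_j\neq0~.
\]
Dividing by $\prod_{j\in I}y_j$, we see that $\det(\partial_jP_i)_{i,j\in I}$ contains the monomial $y^{(\ell+1)a}$. This monomial involves only $y_1,\dots,y_\ell$, so the determinant is not identically zero on $E$.
\end{proof}

Let $\nu(V,z)=\max\{|P(z)|:P\in V,\norm P_2=1\}$. Let $\sigma(V,z)$ be the $(\ell+1)$-th singular value of the map $P\mapsto\nabla P(z)$ on $(V,\norm\cdot_2)$.

\begin{lemma}\label{lem:thinV}
There are constants $m,\kappa,c>0$ such that, for every large $V$ and all $0<r\leq\eta\leq1$, the set
\[
Z(V,r,\eta)=\left\{z:~\nu(V,z)\leq c\eta r^{q+1}~\text{ or }~\sigma(V,z)\leq c\eta r^q\right\}
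\]
is thin with parameters $(\ell,m,\kappa,\eta,r)$.
\end{lemma}

\begin{proof}
Take an orthonormal basis $(P_i)$ of $V$. Let $Q_V$ be the product of $\sum_iP_i^2$ and the sum of the squares of all minors of size $\ell+1$ of the matrix $(\partial_jP_i)$. This polynomial has degree at most $m=2(q+1)+2q(\ell+1)$. It does not depend on the basis, and is continuous in $V$.

Let $E$ be any $\ell$-dimensional subspace. The second factor is not identically zero on $E$, by Lemma \ref{lem:rank}. Neither is the first: otherwise all gradients at points of $E$ would lie in $E^\perp$, whose dimension is at most $\ell$. The pairs $(V,E)$ form a compact set, so there are constants $\kappa_0,C_0>0$ with
\[
\sup_{y\in E,~\norm y\leq1/4}Q_V(y)\geq\kappa_0~,\qquad\norm{Q_V}_1\leq C_0~.
\]
On the unit ball, the first factor is $\nu(V,y)^2$, the second is $\Ocal(\sigma(V,y)^2)$, and both are bounded. Enlarging $C_0$, we get $Q_V(y)\leq C_0\min\{\nu(V,y),\sigma(V,y)\}$ there.

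Given $x$ in the unit ball, the space $V'=\{P_{x,r}:P\in V\}$ is also large. By \eqref{eq:norms}, $\norm{P_{x,r}}_2\geq cr^{q+1}\norm P_2$ for a constant $c>0$. Moreover $\nabla P_{x,r}(y)=r\nabla P(x+ry)$. Hence
\[
\nu(V,x+ry)\geq cr^{q+1}\nu(V',y)~,\qquad\sigma(V,x+ry)\geq cr^q\sigma(V',y)~.
\]
Thus $Q=Q_{V'}/C_0$ has the required properties, with $\kappa=\kappa_0/C_0$.
\end{proof}

\subsection{Oracle complexity}

We use the random function of Section \ref{sec:lower} and fix the seed. For $t\geq1$, let $V_t$ consist of the members of $\mathcal P$ which are flat at the queries of rounds $\max\{1,t-L+1\},\dots,t$. This space is large, and is determined by the first $t-1$ rounds. Let $W_t$ consist of all polynomials of degree at most $(q+1)(t+1)$ which are invisible after round $t$, and write $A^t_x$ for the map $A_x$ on $W_t$.

Since $\dim W_{t-1}=\Ocal(t^d)$, we can choose $\eta_t=\exp(-C_1t^d)$ so that the bound of Proposition \ref{prop:thin}, for $W_{t-1}$ and the constants of Lemma \ref{lem:thinV}, is at most $2^{-t-3}$. For a large constant $C_2$, set $r_t=1$ for $t\leq0$, and for $t\geq0$
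\begin{equation}\label{eq:rec}
r_{t+1}=\exp\left(-C_2(t+1)^{d+1}\right)\cdot r_t^q\prod_{i\geq1}r_{t-iL}^{q+1}~.
\end{equation}
If $C_2\geq C_1$, then $r_t\leq\eta_t$ for $t\geq1$. Let $Z_t=Z(V_t,r_t,\eta_t)$. We claim that, for $C_2$ large enough and all $t\geq0$,
\begin{equation}\label{eq:claim}
\norm x\leq1,\quad x\notin Z_1\cup\dots\cup Z_t\qquad\Longrightarrow\qquad\sigma_\ell(A^t_x)\geq r_{t+1}/\eta_{t+1}~.
\end{equation}

For $t=0$ this follows from \eqref{eq:sigma} with $\Pi=1$. Let $t\geq1$. For each $i\geq1$ with $t-iL\geq1$, choose a member of $V_{t-iL}$ of unit norm whose absolute value at $x$ exceeds $c\eta_{t-iL}r_{t-iL}^{q+1}$. Let $\Pi$ be the product of these at most $t-1$ polynomials. Then $\Pi P\in W_t$ for all $P\in V_t$, and
\[
|\Pi(x)|\geq e^{-\Ocal(t^{d+1})}\prod_{i\geq1}r_{t-iL}^{q+1}~,\qquad\norm{\Pi P}_w\leq e^{\Ocal(t^2)}\norm P_2~.
\]
As $x\notin Z_t$, we have $\norm{\nabla P(x)}\geq c\eta_tr_t^q\norm P_2$ on some $(\ell+1)$-dimensional subspace of $V_t$. Inside it, the condition $P(x)=0$ leaves a subspace of dimension at least $\ell$, on which $A^t_x(\Pi P)=\omega(x)\Pi(x)\nabla P(x)$. Therefore
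\[
\sigma_\ell(A_x^t)\geq e^{-\Ocal(t^{d+1})}\,r_t^q\prod_{i\geq1}r_{t-iL}^{q+1}~.
\]
The hidden constant does not depend on $C_2$, which proves \eqref{eq:claim}.

By \eqref{eq:claim} and Proposition \ref{prop:thin}, the probability that $\Gcal$ holds and $t$ is the first index with $x^*\in Z_t$ is at most $2^{-t-3}$. So with probability above $3/4$, the event $\Gcal$ holds and $x^*$ avoids every $Z_t$.

Since $q+(q+1)\sum_{i\geq1}\bar\rho^{\,-iL}\leq\bar\rho$, induction on \eqref{eq:rec} gives
\[
\log(1/r_t)\leq\bar\rho^{\,t}\sum_{s=1}^tC_2s^{d+1}\bar\rho^{\,-s}=\Ocal(\bar\rho^{\,t})~.
\]
Fix $T$. We may assume that $x^T$ is queried in round $T+1$, so all members of $V_{T+1}$ vanish at $x^T$. Then either $\norm{x^T-x^*}>1$, or
\[
c\eta_{T+1}r_{T+1}^{q+1}<\nu(V_{T+1},x^*)=\Ocal(\norm{x^T-x^*})~.
\]
In both cases $f(x^T)-f(x^*)\geq\exp(-\Ocal(\bar\rho^{\,T}))$. Averaging over the seed as in Subsection \ref{sub:iterate}, we conclude that $\rho\leq\bar\rho$.

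\subsection{An algorithm with memory}

Let $j=q-k$ and $B_j=\binom{d+j}d$. Choose $B_j$ points on which no nonzero polynomial of degree at most $j$ vanishes. If a polynomial of degree at most $k+j$ is flat at all of them, then its $k$-th derivatives vanish identically, and flatness forces it to be zero. Hence $\alpha(d,k,B_j)>q$, and likewise $\alpha(d,k,B_{j+1})>q+1$. By Lemma \ref{lem:interp}, $B_j$ queries give the Taylor polynomial of degree $q$, and $B_{j+1}$ queries give that of degree $q+1$.

We reuse an outdated derivative, in the spirit of \citet{Sham67}. Divide the rounds into epochs of length $K=\lceil2B_{j+1}/b\rceil$, which is at most $X$ times a constant depending on $q$. Suppose an epoch starts at $x$, with bound $r$. In each round, $B_j\leq b/2$ queries recover the Taylor polynomial of degree $q$ at the current point. Over the whole epoch, the remaining queries recover $\nabla^{q+1}f(x)$.

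The first $K-1$ rounds take the steps of \eqref{eq:step} with $m=q$, and reach a point $x'$ with bound $r'\leq r$. In the last round, we add $\nabla^{q+1}f(x)[y-x']^{q+1}/(q+1)!$ to the Taylor polynomial at $x'$. Since $\norm{x-x'}\leq2r$, Lemma \ref{lem:step} applies with $\Delta=\Ocal(r\,r'^q)$. So for a constant $C_3\geq16$ depending on $q$, the new bound $r^+$ satisfies
\[
C_3r^+\leq(C_3r)(C_3r')^q\leq(C_3r)^{q^K+1}~.
\]
We begin the epochs after enough gradient steps to ensure $C_3r\leq1/e$. It follows that
\[
\rho\geq(q^K+1)^{1/K}\geq q+\frac1{K(q+1)^{K-1}}\geq q+\exp(-C_qX)~.
\]
This completes the proof of Theorem \ref{thm:highdim}.\qed

\section{Proofs of Corollary \ref{cor:order} and the remark}\label{app:rest}

\subsection{Values of the order}

The bound $|\rho-\alpha|\leq1$ follows from Theorems \ref{thm:lower} and \ref{thm:upper}, using the trivial bound $\rho\geq1$ when $\alpha\leq2$.

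\begin{enumerate}
\item Multiplicities add under products, so $\alpha$ is subadditive as a function of $k+1$. By Fekete's lemma, $\widehat\alpha$ exists and equals $\inf_k\alpha/(k+1)$, a quantity known as the Waldschmidt constant. If $b\leq d$, the points lie on a hyperplane, and the $(k+1)$-th power of its equation shows that $\alpha=k+1$. Counting equations gives
\begin{equation}\label{eq:count}
\alpha\leq\min\left\{m:\binom{d+m}d>b\binom{d+k}d\right\}~,
\end{equation}
so $\widehat\alpha\leq b^{1/d}$. Conversely, the multiplicities of a nonzero polynomial of degree $m$ on the grid $\{1,\dots,s\}^d$ sum to at most $ms^{d-1}$ \citep{DKSS13}. Thus $\alpha\geq s(k+1)$ when $b\geq s^d$.

\item The Waldschmidt constants of at most nine general points in the plane are the listed numbers. This goes back to Nagata; see \citet{Harbourne01}. Nagata's conjecture for $b\geq10$ points states that $\alpha(2,k,b)>(k+1)\sqrt b$ for all $k\geq0$. When $\sqrt b$ is irrational, this is equivalent to $\widehat\alpha\geq\sqrt b$. The reverse inequality always holds.

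\item By \citet{AH00}, given $d$ and $k$ there is an $m_0$ such that, in every degree $m\geq m_0$, the conditions of flatness at any number of general points have maximal rank. So \eqref{eq:count} is an equality for large $b$, and solving for $m$ gives the claim.
\end{enumerate}

\subsection{Finite smoothness}

The bound $\rho_p\leq\alpha+1$ follows from Theorem \ref{thm:lower}, since the class is larger. The algorithm of Section \ref{sec:upper}, run with $m=\min\{p,\alpha-1\}$, gives the lower bound on $\rho_p$ (which is trivial if $\alpha\leq2$). The remaining bound $\rho_p\leq p$ is a standard argument with nested bumps, which we include for completeness.

Let $\psi$ be a smooth function supported in the unit ball, with $\psi(y)=y_1$ for $\norm y\leq1/2$. Choose $0<c\leq1/8$ with $c\norm{\nabla^i\psi}\leq1/4$ for all $i\leq p+1$. Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[0,1]$. Starting from $z_1=0$ and $r_1=1$, define
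\[
z_{t+1}=z_t+c\theta_tr_t^p\mathbf e_1~,\qquad r_{t+1}=\frac{cr_t^p}{2^{t+3}b}~,\qquad f(x)=\frac12\norm x^2-\sum_{t=1}^{T+1}c\theta_tr_t^{p+1}\psi\Big(\frac{x-z_t}{r_t}\Big)~.
\]
Let $U_t$ be the closed ball of radius $r_t$ around $z_t$. The $t$-th summand vanishes outside $U_t$ and is affine on a neighborhood of $U_{t+1}$. So the derivatives of orders $2,\dots,p+1$ of different summands have disjoint supports, and each has norm at most $1/4$. Thus $f$ is in the class, and $x^*=z_{T+2}$.

Fix the seed, and regard $x^T$ as a query of round $T+1$. As long as each round $i<t$ has missed $U_{i+1}$, the queries of round $t$ are determined by $\theta_1,\dots,\theta_{t-1}$. The probability that one of them then lands in $U_{t+1}$ is at most $2br_{t+1}/(cr_t^p)=2^{-t-2}$. So with probability at least $3/4$ we have $\norm{x^T-x^*}>r_{T+2}=\exp(-\Ocal(p^T))$. Averaging over the seed gives $\rho_p\leq p$.

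\end{document}
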